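\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\Lz}{\mathcal{L}_{=0}}
\newcommand{\Lp}{\mathcal{L}_{>0}}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reliably Learning the ReLU without Polynomial Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Goel, Kanade, Klivans and Thaler that
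a ReLU can be reliably learned to error $\eps$, under every distribution on the
unit sphere and for every bounded, convex, $L$-Lipschitz loss, in time
$2^{O(L/\eps)}\cdot\mathrm{poly}(n)$.

The learner is one pass of stochastic gradient descent on a single loss, with a
Gaussian kernel. The analysis rests on two observations: truncating the Fourier
series of $|t|$ approximates the ReLU from below, and Gaussian smoothing
multiplies a cosine by a constant. They yield a formula for the vector with
which gradient descent competes. The proof needs no Jackson theorem,
coefficient bounds, Rademacher complexity, representer theorem or convex
programming.
\end{abstract}

\section{Introduction}

Write $\Sph$ for the unit sphere of $\R^n$. Each $\vw\in\R^n$ with
$\|\vw\|\le1$ defines a \emph{ReLU}, the map
$\relu_\vw(\vx)=\max(0,\vw\cdot\vx)$ from $\Sph$ to $[0,1]$. Fitting a ReLU to
arbitrarily labeled data is a non-convex problem. Goel, Kanade, Klivans and
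Thaler~\cite{GKKT} showed that one can nevertheless compete with the best ReLU
efficiently, under any distribution and while avoiding false positives. This
paper gives a simpler proof of their theorem.

\subsection{Reliable Learning with Real Labels}

The model is the real-valued version, due to~\cite{GKKT}, of the reliable
agnostic model of Kalai, Kanade and Mansour~\cite{KKM}. Given a distribution
$\D$ on $\Sph\times[0,1]$ and a loss $\ell$, a hypothesis $h$ is judged by
\[
  \Lz(h)=\Pr_{(\vx,y)\sim\D}[h(\vx)\ne0\text{ and }y=0],\qquad
  \Lp(h)=\E_{(\vx,y)\sim\D}\bigl[\ell(h(\vx),y)\,\mathbb{I}(y>0)\bigr].
\]
Let $\opt$ be the minimum of $\Lp(c)$ over ReLUs $c$ with $\Lz(c)=0$. (The
weight vectors of these ReLUs form a compact set containing $\mathbf 0$, so the
minimum exists.) A \emph{reliable learner} draws independent examples from $\D$
and, with probability at least $1-\delta$, returns an $h$ with $\Lz(h)\le\eps$
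and $\Lp(h)\le\opt+\eps$. The hypothesis need not be a ReLU.

\subsection{Our Contributions}

We reprove the main theorem of~\cite{GKKT} (Theorems 1.3 and 3.2 of the arXiv
version).

\begin{theorem}[Goel et al.~\cite{GKKT}]\label{thm:main}
Let $\ell$ be convex, monotone, $b$-bounded and $L$-Lipschitz on $[0,1]$, where
$L\ge1$. Then ReLUs are reliably learnable with sample size and running time
polynomial in $n$, $b$, $\log(1/\delta)$ and $2^{O(L/\eps)}$.
\end{theorem}

In particular, the time is polynomial in $n$ for $\eps=\Omega(L/\log n)$. Our
formal version, Theorem~\ref{thm:formal}, covers every $L>0$ and gives slightly
more at no extra cost. Monotonicity is not needed, the bounds do not involve
$b$, and the false-positive rate can be lowered to any $\alpha$ at a price
polynomial in $1/\alpha$.

\subsection{Techniques and Related Work}

The proof in~\cite{GKKT} has two halves. The first approximates a ReLU by a
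short vector in a kernel space. It takes a polynomial from Jackson's theorem,
adjusts its range, bounds its coefficients by a lemma of Sherstov, and expands
it in tensor features. The second half solves a constrained convex program by
way of the representer theorem. It then proves uniform convergence for two
different losses, using three theorems on Rademacher complexity. We keep the
plan of learning in a ball of a kernel space, which goes back to
Shalev-Shwartz, Shamir and Sridharan~\cite{SSS}, and replace both halves.

For the first half, we choose features for which a linear predictor is simply a
function $v$ smoothed by Gaussian noise, $\vx\mapsto\E\,v(\vx+\vz)$. Up to an
error of $1/T$, a ReLU is a linear function plus cosines of frequency at most
$T$. Smoothing only damps each cosine, so we get the desired $v$ by amplifying
each cosine beforehand. With noise of variance $\sigma^2$, the amplification is
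at most $e^{\sigma^2T^2/2}$ and the features have norm $e^{1/(2\sigma^2)}$. At
$\sigma^2=1/T$ the product of the two is $e^T$, which accounts for the running
time.

For the second half, we add a steep penalty for positive predictions on the
label $0$. Our approximation never exceeds the ReLU, so it pays none of this
penalty. One convex loss therefore suffices. Gradient descent has to compete
with just one vector, and both guarantees follow from one inequality.

The individual devices have precedents. Lepski, Nemirovski and
Spokoiny~\cite{LNS} truncated the Fourier series of $|t|$ and amplified its
terms to cancel Gaussian noise, in order to estimate the $L_1$ norm of a
signal. Lemma~\ref{lem:approx} puts their estimator to a different use.
Chandrasekaran et al.~\cite{CKKMS} use Gaussian density ratios in smoothed
agnostic learning, and go on to approximate them by polynomials. Obtaining
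reliability by making false positives expensive is the idea behind the
reduction in~\cite{KKM}, and Kanade and Thaler~\cite{KT} connected reliable
learning to a (different) notion of one-sided approximation.
Lemma~\ref{lem:sgd} is the standard analysis of stochastic gradient
descent~\cite{Zin,CCG}, whose use for kernel learning is already suggested
in~\cite{SSS}. Our contribution is to combine these into a proof of
Theorem~\ref{thm:main}.

Manurangsi and Reichman~\cite{MR} gave a short argument of another kind, by
exhaustive search, and we borrow their final downward shift of the hypothesis.
Their reliable learner outputs a ReLU with a bias, but takes time
$2^{O(1/\eps^4)}(n/\delta)^{O(1)}$, so it does not yield
Theorem~\ref{thm:main}.

\section{Preliminaries}

\subsection{Notation and Standard Facts}

Let $\clip(t)$ be the point of $[0,1]$ nearest to $t$. Convexity and Lipschitz
conditions on a loss refer to its first argument. Throughout, $T$ is a positive
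integer. We quote three textbook facts.

\begin{fact}[Fourier series of $|t|$]\label{fact:fourier}
For $|t|\le\pi$ we have
$|t|=\frac4\pi\sum_{k\text{ odd}}(1-\cos kt)/k^2$, where $k$ runs over
$1,3,5,\dots$. Taking $t=\pi$ gives $\sum_{k\text{ odd}}1/k^2=\pi^2/8$.
\end{fact}

\begin{fact}[Gaussian characteristic function]\label{fact:gauss}
If $\xi\sim N(0,s)$, then $\E\cos(k(t+\xi))=e^{-k^2s/2}\cos kt$.
\end{fact}

\begin{fact}[Azuma--Hoeffding inequality]\label{fact:azuma}
If $\xi_1,\dots,\xi_m$ are martingale differences with $|\xi_i|\le M$, then
$\sum_i\xi_i\le M\sqrt{2m\ln(1/\delta)}$ with probability at least $1-\delta$.
\end{fact}

\subsection{The Kernel}

Let $\vz\sim N(\mathbf 0,I_n/T)$, and let $\calH$ be the Hilbert space of
functions $v:\R^n\to\R$ with $\|v\|^2=\E\,v(\vz)^2<\infty$. The feature vector
of $\vx\in\Sph$ is the function
\[
  \psi_\vx(\vz)=e^{T\vx\cdot\vz-T/2}.
\]
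This is the density of $N(\vx,I_n/T)$ divided by that of $N(\mathbf 0,I_n/T)$.
Hence
\begin{equation}\label{eq:kernel}
  \ip{v}{\psi_\vx}=\E\,v(\vx+\vz),
  \qquad\text{and in particular}\qquad
  \ip{\psi_{\vx'}}{\psi_\vx}=e^{T\vx\cdot\vx'}\,\E\,\psi_{\vx'}(\vz)
  =e^{T\vx\cdot\vx'}.
\end{equation}
On the sphere this is a constant multiple of the Gaussian kernel. Every
$\psi_\vx$ has norm $X:=e^{T/2}$.

\subsection{Approximating a ReLU from Below}

\begin{lemma}\label{lem:approx}
For every $\|\vw\|\le1$ there is a $u\in\calH$ with $\|u\|\le R:=2e^{T/2}$ and
\[
  \relu_\vw(\vx)-1/T\;\le\;\ip{u}{\psi_\vx}\;\le\;\relu_\vw(\vx)
  \qquad\text{for all }\vx\in\Sph.
\]
\end{lemma}

\begin{proof}
Let $s=\|\vw\|^2/T$ be the variance of $\vw\cdot\vz$, and put
\[
  u(\vz)=\frac{\vw\cdot\vz}{2}+\frac2\pi\sum_{k\text{ odd},\ k\le T}
  \frac{1-e^{k^2s/2}\cos(k\,\vw\cdot\vz)}{k^2}.
\]
Since $s\le1$ and $k^2s\le T$, we have
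$\|u\|\le\frac12+\frac\pi4(1+e^{T/2})\le R$. Write $t=\vw\cdot\vx$. By
\eqref{eq:kernel} and Fact~\ref{fact:gauss},
\[
  \ip{u}{\psi_\vx}=\frac t2+\frac2\pi\sum_{k\text{ odd},\ k\le T}
  \frac{1-\cos kt}{k^2}.
\]
By Fact~\ref{fact:fourier}, summing over all odd $k$ would give
$(t+|t|)/2=\relu_\vw(\vx)$. The missing terms are nonnegative, and their total
is at most
\[
  \frac2\pi\sum_{k\text{ odd},\ k>T}\frac2{k^2}
  \;\le\sum_{k\text{ odd},\ k>T}\Bigl(\frac1{k-1}-\frac1{k+1}\Bigr)\le\frac1T.
  \qedhere
\]
\end{proof}

\subsection{A Generalization Bound for Gradient Descent}

Let $\phi:\R\times[0,1]\to\R$ be a convex, $G$-Lipschitz loss with
$\phi(0,\cdot)$ bounded, and let
$\Phi(v)=\E_{(\vx,y)\sim\D}\,\phi(\ip{v}{\psi_\vx},y)$. Given independent
examples $(\vx_1,y_1),\dots,(\vx_m,y_m)$ from $\D$, stochastic gradient descent
computes
\begin{equation}\label{eq:sgd}
  v_1=0,\qquad v_{i+1}=\Pi(v_i-\rho\,g_i\,\psi_{\vx_i}),\qquad
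  \bar v=\frac1m\sum_{i=1}^m v_i .
\end{equation}
Here $g_i$ is a subgradient of $\phi(\cdot,y_i)$ at $\ip{v_i}{\psi_{\vx_i}}$,
the step size is $\rho=R/(GX\sqrt m)$, and $\Pi$ is the projection onto the
ball $\{\|v\|\le R\}$.

\begin{lemma}\label{lem:sgd}
For each fixed $u$ with $\|u\|\le R$, with probability at least $1-\delta$,
\[
  \Phi(\bar v)\le\Phi(u)+6\,GXR\sqrt{\ln(e/\delta)/m}.
\]
\end{lemma}

\begin{proof}
Let $d_i=\phi(\ip{v_i}{\psi_{\vx_i}},y_i)-\phi(\ip{u}{\psi_{\vx_i}},y_i)$.
Since $\phi$ is convex and $\Pi$ does not increase the distance to $u$,
\[
  d_i\le g_i\ip{v_i-u}{\psi_{\vx_i}}
  \le\frac{\|v_i-u\|^2-\|v_{i+1}-u\|^2}{2\rho}+\frac{\rho\,G^2X^2}{2}.
\]
Summing gives $\sum_i d_i\le GXR\sqrt m$. Moreover $|d_i|\le2GXR$, and the mean
of $d_i$ given the earlier examples is $\Phi(v_i)-\Phi(u)$. By convexity of
$\Phi$ and Fact~\ref{fact:azuma} with $M=4GXR$, with probability at least
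$1-\delta$,
\[
  \Phi(\bar v)-\Phi(u)\le\frac1m\sum_{i=1}^m\bigl(\Phi(v_i)-\Phi(u)\bigr)
  \le\frac{GXR}{\sqrt m}\Bigl(1+\sqrt{32\ln(1/\delta)}\Bigr).
\]
The last factor is at most $\sqrt{33\ln(e/\delta)}$ by Cauchy--Schwarz.
\end{proof}

\section{Reliably Learning the ReLU}

\subsection{The Algorithm and Its Output Hypothesis}\label{sec:alg}

Let $\eps$ be the allowed excess loss and $\alpha$ the allowed false-positive
rate. Set
\[
  T=\lceil 3L/\eps\rceil,\qquad G=4T/\alpha,\qquad
  m=\bigl\lceil(48\,T^2e^T/\alpha)^2\ln(e/\delta)\bigr\rceil,
\]
so that the error term in Lemma~\ref{lem:sgd} is at most $1/T$. Define
\[
  \phi(t,y)=\begin{cases}
    \ell(\clip(t),y)/L+|t-\clip(t)| & \text{if }y>0,\\
    G\max(0,t) & \text{if }y=0.
  \end{cases}
\]
For $y>0$, this continues $\ell(\cdot,y)/L$ with slope $-1$ to the left of
$[0,1]$ and slope $1$ to the right, so it is convex and $1$-Lipschitz. Thus
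$\phi$ is convex and $G$-Lipschitz for every $y$. The learner
runs~\eqref{eq:sgd} on $\phi$ and outputs
\[
  h(\vx)=\clip\bigl(\ip{\bar v}{\psi_\vx}-1/T\bigr).
\]

\subsection{Formal Version of Theorem~\ref{thm:main} and Its Proof}

Time is counted in operations on real numbers, including exponentials, square
roots and evaluations of $\ell$ or a subgradient of $\ell$. The discussion
after the proof shows that values of $\ell$ alone suffice.

\begin{theorem}\label{thm:formal}
Let $\ell:[0,1]\times[0,1]\to\R$ be bounded, convex and $L$-Lipschitz, with
$L>0$, and let $\eps,\alpha,\delta\in(0,1)$. For every distribution $\D$ on
$\Sph\times[0,1]$, with probability at least $1-\delta$, the hypothesis of
Section~\ref{sec:alg} satisfies
\[
  \Lz(h)\le\alpha\qquad\text{and}\qquad\Lp(h)\le\opt+\eps .
\]
The learner uses $m=2^{O(\lceil L/\eps\rceil)}\alpha^{-2}\ln(e/\delta)$
examples and time $O(nm^2)$, and $h$ can be evaluated in time $O(nm)$.
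\end{theorem}

Theorem~\ref{thm:main} follows by taking $\alpha=\eps$.

\begin{proof}
Fix a ReLU $c$ with $\Lz(c)=0$ and $\Lp(c)=\opt$, and let $u$ be its
approximation from Lemma~\ref{lem:approx}. When $y=0$, almost surely
$\ip{u}{\psi_\vx}\le c(\vx)=0$, so $\phi(\ip{u}{\psi_\vx},y)=0$. When $y>0$,
the Lipschitz bound gives $\phi(\ip{u}{\psi_\vx},y)\le\ell(c(\vx),y)/L+1/T$.
Hence
\begin{equation}\label{eq:upper}
  \Phi(u)\le\frac{\opt}{L}+\frac1T .
\end{equation}

Next write $t=\ip{\bar v}{\psi_\vx}$. When $y=0$ and $h(\vx)\ne0$, we have
$t>1/T$, so $\phi(t,y)>G/T=4/\alpha$. When $y>0$, we have
$\ell(h(\vx),y)/L\le\phi(t-1/T,y)\le\phi(t,y)+1/T$. Hence
\begin{equation}\label{eq:lower}
  \frac{\Lp(h)}{L}+\frac4\alpha\,\Lz(h)\le\Phi(\bar v)+\frac1T .
\end{equation}

By Lemma~\ref{lem:sgd}, $\Phi(\bar v)\le\Phi(u)+1/T$ with probability at least
$1-\delta$. In that case \eqref{eq:upper} and \eqref{eq:lower} give
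\[
  \frac{\Lp(h)-\opt}{L}+\frac4\alpha\,\Lz(h)\;\le\;\frac3T .
\]
The second term on the left is nonnegative, so $\Lp(h)-\opt\le3L/T\le\eps$. The
first is at least $-1$, because $h$ and $c$ take values in $[0,1]$ and $\ell$
is $L$-Lipschitz. So $\Lz(h)\le\frac\alpha4(1+3/T)\le\alpha$.

To run the algorithm, store $v_i=\sum_{j<i}a_j\psi_{\vx_j}$ by its
coefficients. By~\eqref{eq:kernel},
$\ip{v_i}{\psi_\vx}=\sum_{j<i}a_je^{T\vx_j\cdot\vx}$, which takes time $O(nm)$
to compute, and likewise for $\bar v$. A gradient step appends one coefficient,
and $\Pi$ rescales them all. The norm that $\Pi$ needs is updated by
$\|v-a\psi_\vx\|^2=\|v\|^2-2a\ip{v}{\psi_\vx}+a^2e^T$. Each of the $m$ steps
thus takes time $O(nm)$.
\end{proof}

\subsubsection*{Discussion: Assumptions on the Loss}

\emph{Subgradients can be avoided.} For $y>0$, replace $\phi(t,y)$ by the
average of $\phi(\cdot,y)$ over $[t-1/T,t]$. This average is convex and
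$1$-Lipschitz, and its derivative $T(\phi(t,y)-\phi(t-1/T,y))$ takes two
evaluations of $\ell$. It lies within $1/(2T)$ of both $\phi(t,y)$ and
$\phi(t-1/T,y)$. The errors in \eqref{eq:upper} and \eqref{eq:lower} become
$3/(2T)$ and $1/(2T)$. Their sum is unchanged, and so is the theorem.

\medskip\noindent
\emph{Small Lipschitz constants.} The convention $L\ge1$ in
Theorem~\ref{thm:main} serves only to absorb powers of $1/\eps$ into
$2^{O(L/\eps)}$. It is implicit in~\cite{GKKT}, where the proof ends by
dividing $\eps$ by $2+3L$ and so gives $2^{O((1+L)/\eps)}$.
Theorem~\ref{thm:formal} implies that bound for every $L>0$.

\section{Conclusions and Open Problems}

The reliable learnability of a ReLU follows from one explicit vector in the
feature space of a Gaussian kernel and the usual analysis of gradient descent.
The exponential cost arises only from the product of norms $XR=2e^T$, while
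reliability costs a polynomial factor. Our argument does not address the
question, raised in~\cite{GKKT}, of whether the dependence $2^{O(1/\eps)}$ can
be improved.

\begin{thebibliography}{9}

\bibitem{CCG}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
On the generalization ability of on-line learning algorithms.
\emph{IEEE Transactions on Information Theory}, 50(9):2050--2057, 2004.

\bibitem{CKKMS}
G.~Chandrasekaran, A.~Klivans, V.~Kontonis, R.~Meka, and K.~Stavropoulos.
Smoothed analysis for learning concepts with low intrinsic dimension.
In \emph{COLT}, 2024. arXiv:2407.00966.

\bibitem{GKKT}
S.~Goel, V.~Kanade, A.~Klivans, and J.~Thaler.
Reliably learning the ReLU in polynomial time.
In \emph{COLT}, pages 1004--1042, 2017. arXiv:1611.10258.

\bibitem{KKM}
A.~T. Kalai, V.~Kanade, and Y.~Mansour.
Reliable agnostic learning.
\emph{Journal of Computer and System Sciences}, 78(5):1481--1495, 2012.

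\bibitem{KT}
V.~Kanade and J.~Thaler.
Distribution-independent reliable learning.
In \emph{COLT}, pages 3--24, 2014. arXiv:1402.5164.

\bibitem{LNS}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny.
On estimation of the $L_r$ norm of a regression function.
\emph{Probability Theory and Related Fields}, 113:221--253, 1999.

\bibitem{MR}
P.~Manurangsi and D.~Reichman.
The computational complexity of training ReLU(s).
arXiv:1810.04207, 2018.

\bibitem{SSS}
S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan.
Learning kernel-based halfspaces with the 0-1 loss.
\emph{SIAM Journal on Computing}, 40(6):1623--1646, 2011. arXiv:1005.3681.

\bibitem{Zin}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, pages 928--936, 2003.

\end{thebibliography}
\end{document}
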